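# Beyond the Fisher: Private One-Shot Federated Learning Is Hard Even for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated learning (FL) trains a global model from a single message per client. For wide networks under the squared loss, sending a local model and its Fisher information succeeds under arbitrary data heterogeneity. This raises the hope of a general one-shot method that is efficient, private and provably accurate. We show that no such method exists if the Learning With Errors (LWE) problem is hard. Under subexponential LWE, every polynomial-time differentially private one-shot protocol has test error $1/2-o(1)$ on some two-client problem that is linearly separable with an inverse-polynomial margin. This holds for every message format and every architecture of the global model, with any polynomial amount of data and with secure aggregation. It persists for a growing number of rounds if each client participates once. The same problems are solvable without privacy, without efficiency, or with polynomially many rounds. We also prove that, among smooth exponential-family losses, efficient private one-shot training of linear models is possible exactly for the quadratic loss.

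## 1 Introduction

In federated learning, $M$ clients with data distributions $\mathcal D_1,\dots,\mathcal D_M$ help a server to solve

$$\min_{W}\ L(W):=\frac1M\sum_{i=1}^M \mathbb E_{(x,y)\sim\mathcal D_i}\,\ell(f(W,x),y).\tag{1}$$

Standard algorithms alternate many times between local training and aggregation (McMahan et al., 2017). One-shot FL allows a single upload (Guha et al., 2019). Its methods include distillation (Zhang et al., 2022), neuron matching (Singh and Jaggi, 2020) and Fisher-weighted merging (Matena and Raffel, 2022).

Jhunjhunwala et al. (2024) gave the Fisher approach a guarantee. Their algorithm, FedFisher, reaches vanishing training loss for wide two-layer ReLU networks under the squared loss, with no bound on heterogeneity. Their stated goal is a one-shot method that is efficient, private and provably accurate, and they propose differential privacy (DP) as a next step.

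Privacy is what makes this goal nontrivial, since without it the clients could upload their data. For least squares the goal is attainable by adding noise to the Fisher matrix and one vector. For classification the local loss is not quadratic, so one might look for a richer message, such as higher derivatives, an ensemble or a generative model. Known lower bounds do not rule this out. Dagan and Feldman (2020) prove that interaction is necessary when each client holds *one* example. Once clients hold polynomially many examples, however, a private and sufficient message exists (Blum et al., 2013). We therefore ask: *can a client with plenty of data efficiently compute a private message from which the server can learn, whatever the other clients hold?*

**Our Contributions.** We answer this question negatively under standard lattice assumptions.

- For linearly separable data on two clients, no efficient private one-shot protocol beats random guessing by a constant. The server may output any efficiently computable predictor (Section 3).
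- The lower bound extends to $(\log p)^{\Omega(1)}$ rounds with new clients in each round, where $p$ is the input dimension. It also extends to many clients with secure aggregation, if one client may collude with the server (Section 3).
- For linear models with a smooth exponential-family loss, efficient private one-shot training is possible if and only if the loss is quadratic. This is exactly the case in which the Laplace approximation behind FedFisher is exact (Section 4).

Further related work is in Appendix A, and all proofs are in Appendix B.

## 2 Problem Setup

Let $\mathcal X_p$ be the set of vectors in the unit ball of $\mathbb R^p$ whose coordinates are rationals with denominator at most $p$. *Efficient* means computable by a randomized circuit of size $\mathrm{poly}(p)$, and *negligible* means $p^{-\omega(1)}$.

**Definition 1 (Separable instance).** A separable instance is a pair of distributions $(\mathcal D_+,\mathcal D_-)$ on $\mathcal X_p$ for which some unit vector $W^*$ satisfies $y\langle W^*,x\rangle\ge 1/p$ for all $y\in\{\pm1\}$ and $x\in\operatorname{supp}\mathcal D_y$. The error of a predictor is its probability of mislabeling $x\sim\mathcal D_y$ for uniform $y$.

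**Definition 2 (Protocol).** The server keeps a state $S$. Each of $T$ rounds has three steps.

1. A trusted setup takes $S$ and generates possibly correlated strings $(\omega_0,\omega_+,\omega_-)$.
2. For each $y$, a new client receives $\omega_y$, holds $n$ independent samples from $\mathcal D_y$, and sends a message $v_y$.
3. The server updates $S$ using $(\omega_0,v_+,v_-)$.

Finally, a prediction rule maps $(S,x)$ to a label. The protocol is efficient if all these steps are, and *one-shot* if $T=1$. Its error is averaged over the data and all coins.

**Definition 3 (Privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if, for every constant $C$ and all large $p$,

$$\Pr[\mathcal C(\mathcal M(Z))=1]\le e^\varepsilon\Pr[\mathcal C(\mathcal M(Z'))=1]+\delta$$

for all datasets $Z,Z'$ differing in one record and all circuits $\mathcal C$ of size $p^C$. A protocol is private if this holds, uniformly over rounds, states and $y$, for the map from the dataset of client $y$ to the view $(\omega_0,\omega_{-y},v_y)$.

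**Assumption 1 (LWE).** There are a prime $q$ with $11\le q\le\mathrm{poly}(\lambda)$ and an efficiently samplable distribution $\chi$ on integers of magnitude at most $q/(10\lambda)$ with the following property. Let $s\in\mathbb Z_q^\lambda$ be uniform, and consider independent samples $(a,\langle a,s\rangle+e)$ with $a$ uniform and $e\sim\chi$. For every $C$ and all large $\lambda$, no circuit of size $\lambda^C$ distinguishes these from uniform samples with advantage above $\lambda^{-C}$.

**Assumption 2 (Subexponential LWE).** For some $\beta\in(1/2,1)$, Assumption 1 holds with size $2^{\lambda^\beta}$ and advantage $2^{-\lambda^\beta}$.

**Note on Definitions and Assumptions.** The setup step covers a common initialization, a broadcast model and the keys of secure aggregation. Definition 3 is computational DP (Mironov et al., 2009). Ordinary DP (Dwork et al., 2006) implies it, so our lower bounds cover both. The assumptions are standard for $q\approx\lambda^3$ and truncated discrete Gaussian noise of width $\Theta(\sqrt\lambda)$ (Regev, 2009), where the best known attacks take time $2^{\Omega(\lambda)}$.

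## 3 Theoretical Analysis for Linearly Separable Data

**Sources of Difficulty.** It would not suffice to show that a client cannot privately summarize its loss function. The server may output any predictor, so it only needs to recognize which client a test point came from. We must therefore make the clients look alike, although a hyperplane separates them. Moreover, the pooled data cannot hide this hyperplane cryptographically, because the Perceptron finds it.

**Novelty of Analysis.** We construct datasets that reveal a secret key when pooled, but not individually. Each record contains an encryption of its label multiplied by a hidden global sign. A linear function of suitable features decrypts most ciphertexts exactly.

The remaining ciphertexts would destroy separability. To handle them, each record carries a *tag*, which is a random linear function of its features. The two clients use tag functions that agree exactly on the typical ciphertexts and reveal the label on the others. Each tag function alone is nearly independent of the key.

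The server can compare the two functions only after the messages have been sent. We prove that learning the key at that point is too late to extract the hidden sign from a private message. Encrypting the tags recursively delays the key by one round per level.

**Theorem 1.** *Fix $c\in(0,1]$. Consider any efficient $(\varepsilon,\delta)$-private protocol with $\varepsilon=O(\log p)$ and $\delta\le 1/(np^c)$. For all large $p$, the following hold.*

*(a) Under Assumption 1, if $T=1$, its error is at least $p^{-c}$ on some separable instance.*

*(b) Under Assumption 2, if $T\le(\log p)^\gamma$ for a constant $0\le\gamma<1-\frac1{2\beta}$, its error is at least $\frac12-o(1)$ on some separable instance.*

**Takeaways.** Theorem 1 covers networks of any polynomial width and depth, every Fisher approximation, ensembles and distillation. For a model that outputs probabilities, part (b) and Jensen's inequality give cross-entropy at least $\log2-o(1)$.

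Known algorithms reach any inverse-polynomial error with $n=\mathrm{poly}(p)$ as soon as one requirement is removed:

| Requirement removed | Algorithm |
|---|---|
| Privacy | Upload the data and run the Perceptron |
| Efficiency | Upload private synthetic data (Blum et al., 2013) |
| Few rounds | Run the noisy Perceptron for $\mathrm{poly}(p)$ rounds (Blum et al., 2005) |

The second row shows that the obstacle is computational. For $T>1$, some restriction on returning clients is also needed, because clients that keep secret state can run a central private learner by constant-round secure computation (Yao, 1986).

**Effect of Data Heterogeneity.** The instances have extreme label skew, but no label noise and no conflict between clients. If all clients instead sampled from the pooled distribution, one of them could privately learn a classifier and upload it. The hardness is thus caused by heterogeneity.

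**Compatibility with Secure Aggregation.** Hiding each message in a sum over many clients does not help. Extend Definition 2 to $M$ clients per round, each with its own distribution, label and setup string.

**Corollary 1.** *Let $M=2K\le2p$. Suppose each client's data is protected only against the server together with any one other client. Then the bounds of Theorem 1 hold for the error averaged over clients, on instances of dimension $Kp$ and margin $1/(Kp)$.*

## 4 Which Losses Admit Private One-Shot Training?

FedFisher is derived for all exponential-family losses and analyzed for the squared loss. Under privacy, this gap cannot be closed even for linear models.

Let $f(W,x)=\langle W,x\rangle$ and $\ell(z,y)=A(z)-yz$, where $A''$ is continuous, positive and bounded on $\mathbb R$. Labels lie in a fixed bounded set containing values $y_0<A'(0)<y_1$. Two clients have arbitrary distributions of labeled examples with inputs in $\mathcal X_p$. A one-shot protocol *trains* $\ell$ if, on every such pair, it outputs with probability at least $0.9$ a vector $\widehat W$ with

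$$L(\widehat W)\le\min_{\|W\|\le p}L(W)+1/p.$$

**Theorem 2.** *If $A$ is quadratic, an efficient $(1,0)$-private one-shot protocol trains $\ell$. Otherwise, under Assumption 1, no efficient one-shot protocol with the privacy parameters of Theorem 1 trains $\ell$.*

**Takeaways.** The positive half is the known method of perturbing sufficient statistics (see Smith et al., 2017), which here is a noisy form of FedFisher. The negative half includes logistic regression. Within this family, whenever the Laplace approximation is inexact, no other efficient private message can replace it.

## 5 Conclusion

Under LWE, one-shot FL cannot be efficient, private and accurate under arbitrary heterogeneity, even for linear classifiers. Our instances are worst-case, so they do not predict performance on a given benchmark. They show that guarantees for private one-shot classification need assumptions beyond separability with an inverse-polynomial margin. Two questions remain open: the exact round complexity between $(\log p)^{\Omega(1)}$ and $\mathrm{poly}(p)$, and the power of returning clients under ordinary DP.

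## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- Z. Alsulaimawi. One-shot federated ridge regression: Exact recovery via sufficient statistic aggregation. arXiv:2601.08216, 2026.
- A. Blum, C. Dwork, F. McSherry, and K. Nissim. Practical privacy: The SuLQ framework. PODS, 2005.
- A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- A. Daniely and V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
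- C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
- S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.
- N. Guha, A. Talwalkar, and V. Smith. One-shot federated learning. arXiv:1902.11175, 2019.
- S. Halevi, Y. Lindell, and B. Pinkas. Secure computation on the web: Computing without simultaneous interaction. CRYPTO, 2011.
- D. Jhunjhunwala, S. Wang, and G. Joshi. FedFisher: Leveraging Fisher information for one-shot federated learning. AISTATS, 2024.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC, 2016.
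- L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. CRYPTO, 2018.
- M. Matena and C. Raffel. Merging models with Fisher-weighted averaging. NeurIPS, 2022.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.
- I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. CRYPTO, 2009.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- S. Singh and M. Jaggi. Model fusion via optimal transport. NeurIPS, 2020.
- A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.
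- J. Ullman and S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology, 2020.
- A. Yao. How to generate and exchange secrets. FOCS, 1986.
- J. Zhang et al. DENSE: Data-free one-shot federated learning. NeurIPS, 2022.

## Appendix A: Additional Related Work

**Interaction in local privacy.** Kasiviswanathan et al. (2011), Daniely and Feldman (2019), and Dagan and Feldman (2020) separate interactive from non-interactive learning with one record per client. The last work is the closest to ours. It gives an unconditional exponential bound for large-margin halfspaces and asks about several rounds. Our bound is conditional and superpolynomial. In exchange, it allows clients to process large datasets jointly, and it allows cryptographic setup and several rounds. Positive one-shot results for least squares appear in Smith et al. (2017) and Alsulaimawi (2026).

**Computational hardness of privacy.** Hardness is known for cryptographically defined query families (Dwork et al., 2009; Kowalczyk et al., 2016, 2018) and for prescribed output formats (Ullman and Vadhan, 2020; Ghazi et al., 2026). Bun and Zhandry (2016) construct a class that is hard to learn privately even centrally. Our class is easy to learn privately in the central model, and we prescribe no format.

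**Techniques we build on.** Lemma 1 follows the traitor-tracing approach of Dwork et al. (2009). Its second-moment step is related to that of Kowalczyk et al. (2016), and its change of distribution to lossy forms of LWE (Goldwasser et al., 2010; Micciancio, 2018). Lemma 2 uses interpolation on typical inputs, as in Daniely (2016) and Alman and Williams (2017). Delaying a key is the idea behind masked parity (Kasiviswanathan et al., 2011) and pointer chasing (Nisan and Wigderson, 1993). Halevi et al. (2011) observed that colluders can rerun a non-interactive protocol on inputs of their choice.

## Appendix B: Proofs

### B.1 Additional Notation and Basic Results

We always choose $\lambda=\lambda(p)\le p$ so that

$$\text{efficient circuits have negligible LWE advantage, and }2^{-\lambda}\text{ is negligible.}\tag{2}$$

Negligible bounds are uniform over circuits of a given polynomial size, so we may condition on random variables and hardwire them. Sampling and arithmetic use precision $2^{-p}$, whose effect is negligible.

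Let $m=3\lambda$. A *block* is a vector $z=(a,(u_{r,0},u_{r,1})_{r\in[\lambda]})\in\mathbb Z_q^m$ with $a\in\mathbb Z_q^\lambda$. Let $U$ be the uniform distribution on blocks. A *key* is a uniform pair $k=(s,J)\in\mathbb Z_q^\lambda\times\{0,1\}^\lambda$. We identify it with the coefficient vector in $\mathbb Z_q^m$ of the form

$$\langle k,z\rangle=\sum_{r=1}^\lambda u_{r,J_r}-\langle a,s\rangle \pmod q.$$

To encrypt a bit $b$, draw $E$ as a sum of $\lambda$ samples from $\chi$. Then draw $z$ uniformly subject to $\langle k,z\rangle=b\lfloor q/2\rfloor+E$. Call this distribution $P_{k,b}$. Since $|E|\le q/10$ and $q\ge11$,

$$(-1)^b\cos\big(2\pi\langle k,z\rangle/q\big)\ge1/2\quad\text{on }\operatorname{supp}P_{k,b}.\tag{3}$$

The sign of this cosine defines a bit $\mathrm{Dec}_k(z)$, which always decrypts correctly.

Let $e(z)\in\{0,1\}^{mq}$ be the coordinatewise one-hot encoding of $z$. The integer

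$$N_k(z)=\sum_{j=1}^m(k_jz_j\bmod q)\in[0,mq)$$

is linear in $e(z)$ and congruent to $\langle k,z\rangle$. Since $q$ is prime, its law under $P_{k,b}$ depends on $k$ only through the number of nonzero entries of $k$.

### B.2 Key Lemmas

The first lemma shows that ciphertexts processed by an efficient private mechanism are useless even to someone who holds the key.

**Lemma 1.** *Assume (2). Fix bits $b_1,\dots,b_N$ with $N\le\mathrm{poly}(p)$. Let $\mathcal M$ be an efficient $(\varepsilon,\delta)$-private mechanism on $N$ blocks, with $\varepsilon=O(\log p)$. Let $\mathcal T$ be an efficient test with output in $\{0,1\}$. For a uniform key $k$ and conditionally independent blocks,*

$$\Big|\mathbb E_{z_i\sim P_{k,b_i}}\mathcal T(\mathcal M(z_{1:N}),k)-\mathbb E_{z_i\sim U}\mathcal T(\mathcal M(z_{1:N}),k)\Big|\le Nq\delta+\mathrm{negl}(p).$$

**Proof.** *Step 1: ciphertexts that do not determine the key.* Let $\mathbf s=(s_{r,j})_{r\in[\lambda],j\in\{0,1\}}$ consist of independent uniform vectors in $\mathbb Z_q^\lambda$. Put $k_J=(\sum_rs_{r,J_r},J)$. For uniform $J$, this is a uniform key.

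Define $Q_{\mathbf s,b}$ as follows. Draw $a$ uniformly, draw $\xi\in\mathbb Z_q^\lambda$ uniformly subject to $\sum_r\xi_r=b\lfloor q/2\rfloor$, and set

$$u_{r,j}=\xi_r+\langle a,s_{r,j}\rangle+e_{r,j},\qquad e_{r,j}\sim\chi\text{ independently}.$$

This distribution does not involve $J$.

Given $k_J$, polynomially many samples from the $Q_{\mathbf s,b_i}$ are computationally indistinguishable from samples from the $P_{k_J,b_i}$. To see this, fix $J$. For $r=1,\dots,\lambda$ in turn, replace $\langle a,s_{r,1-J_r}\rangle+e_{r,1-J_r}$ by a fresh uniform value in every sample. Each replacement is undetectable by (2): the secret $s_{r,1-J_r}$ occurs nowhere else, and a reduction can sample all the other secrets.

After these replacements, the entries $u_{r,1-J_r}$ are independent and uniform. The entries $u_{r,J_r}$ are uniform subject to $\langle k_J,z\rangle=b\lfloor q/2\rfloor+\sum_re_{r,J_r}$. This is $P_{k_J,b}$.

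*Step 2: hybrids.* Let $H_i$ be the experiment in which the first $i$ blocks are encryptions and the rest are uniform. In both $H_i$ and $H_{i-1}$, take $k=k_J$ and draw $z_l\sim Q_{\mathbf s,b_l}$ for $l<i$. By Step 1, this changes each acceptance probability negligibly.

Condition on $\mathbf s$ and on all $z_l$ with $l\ne i$. Then $J$ is still uniform. Write $\mathcal M(z)$ for the output when $z_i=z$.

The density of $P_{k,b_i}$ with respect to $U$ is $1+\psi(\langle k,z\rangle)$, where

$$\psi(w)=q\Pr\big[b_i\lfloor q/2\rfloor+E\equiv w \pmod q\big]-1.$$

We have $|\psi|\le q$. For uniform $w$, also $\mathbb E\psi(w)=0$ and $\mathbb E\psi(w)^2\le q$. Define the randomized score

$$\Psi(v,z)=\frac1R\sum_{l=1}^R\mathcal T(v,k_{J^{(l)}})\,\psi(\langle k_{J^{(l)}},z\rangle),$$

where $J^{(1)},\dots,J^{(R)}$ are independent and uniform. The difference between the two conditional acceptance probabilities is exactly

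$$\Delta=\mathbb E_{z\sim U}\Psi(\mathcal M(z),z).$$

*Step 3: the score of an absent block.* Let $z,z'\sim U$ be independent. If $J\ne J'$, each of the forms $\langle k_J,z\rangle$ and $\langle k_{J'},z\rangle$ contains a variable that the other omits. They are therefore independent and uniform. Expand the square and average over $z$ first. All terms with $J^{(l)}\ne J^{(l')}$ vanish, so

$$\mathbb E\,\Psi(\mathcal M(z'),z)^2\le q\,(1/R+2^{-\lambda}).$$

*Step 4: privacy.* For fixed $z,z'$ and $R=\mathrm{poly}(p)$, apply Definition 3 to the circuit that accepts $v$ with probability $\mathbb E|\Psi(v,z)|/q$. Averaging over $z,z'$ and using Cauchy–Schwarz gives

$$|\Delta|\le\mathbb E|\Psi(\mathcal M(z),z)|\le e^\varepsilon\sqrt{q(1/R+2^{-\lambda})}+q\delta.$$

Here $e^\varepsilon\le\mathrm{poly}(p)$, and $R$ may be any polynomial. Hence $|\Delta|\le q\delta+\mathrm{negl}(p)$. Summing over $i$ completes the proof. ∎

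The second lemma makes decryption linear on a set of blocks that can itself be recognized linearly.

**Lemma 2.** *The statement below holds with either choice of parameters:*

*(a) $D=(1+mq)^4$ and $\mu=1/(mq)$;*

*(b) $(1+mq)^4\le D\le\exp(O(\sqrt\lambda\log^3\lambda))$ and $\mu=1-\lambda^{-\omega(1)}$.*

*There is a map $\Phi:\mathbb Z_q^m\to\{0,1\}^D$ with first coordinate $1$ such that each key $k$ has a set $G_k$ of good blocks and vectors $r_k\in\mathbb Z^D$, $c_k\in\mathbb R^D$ satisfying:*

1. *$P_{k,b}(G_k)\ge\mu$ for $b=0,1$.*
2. *$\langle r_k,\Phi(z)\rangle$ is $0$ on $G_k$ and at least $1$ elsewhere.*
3. *$\langle c_k,\Phi(z)\rangle=\mathrm{Dec}_k(z)$ on $G_k$.*
4. *$\|r_k\|_\infty,\|c_k\|_\infty\le D^2$, and $\Phi$ and $k\mapsto r_k$ have circuits of size $\mathrm{poly}(D)$.*

**Proof.** We choose integer statistics $Y_1,\dots,Y_h$ that are linear in $e(z)$ and together determine $\langle k,z\rangle$. We also choose integer sets $I_i\subset[0,mq]$ of size at most $w$. We then put $G_k=\{z:Y_i(z)\in I_i\text{ for all }i\}$.

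For (a), take $h=1$, $w=2$ and $Y_1=N_k$. Let $I_1$ consist of a most likely value of $N_k$ under each of $P_{k,0}$ and $P_{k,1}$. Property 1 follows by pigeonhole. The two values can be hardwired for each possible number of nonzero entries of $k$.

For (b), take $h=\lceil\log_2q\rceil$. Let $Y_i$ count the indices $j$ for which the $i$-th binary digit of $(k_jz_j\bmod q)$ is one. Let $I_i$ be the integers in $[0,m]$ within $\sqrt\lambda\log\lambda$ of $\mathbb E_UY_i$, so we may take $w=\lceil 2\sqrt\lambda\log\lambda\rceil+1$. Under $P_{k,b}$, all coordinates except $u_{1,J_1}$ are independent and uniform, and that coordinate changes $Y_i$ by at most one. Hoeffding's inequality gives $P_{k,b}(G_k)\ge1-2he^{-\Omega(\log^2\lambda)}$.

In both cases let

$$\Phi(z)=(1,e(z))^{\otimes 2hw},\qquad D=(1+mq)^{2hw}.$$

Each function $Y_i-t$ with $t\in I_i$ is linear in $(1,e(z))$, with integer coefficients of magnitude at most $mq$. A product of at most $2hw$ such functions is thus linear in $\Phi(z)$, with integer coefficients of magnitude at most $D$.

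Let $r_k$ represent $\sum_i\prod_{t\in I_i}(Y_i-t)^2$. Let $c_k$ represent the Lagrange interpolant of the decrypted bit on the grid $I_1\times\dots\times I_h$. This interpolant is a sum of at most $w^h\le D$ products of the above kind, each divided by a nonzero integer. Properties 2–4 follow. ∎

### B.3 Proof of Theorem 1

**Parameters.** For part (a), use Lemma 2(a) with $\lambda=\lfloor p^{c'}\rfloor$ for a small constant $c'>0$.

For part (b), choose $\beta'\in(1/2,\beta)$ with $\gamma<1-1/(2\beta')$. Use Lemma 2(b) with $\lambda=\lceil(\log p)^{1/\beta'}\rceil$. Then $\log p=o(\lambda^\beta)$ and $T\log D=o(\log p)$.

In both cases, for large $p$, condition (2) holds, $T\le\lambda\le D$, and

$$D^{27(T+2)}\le p^c.\tag{4}$$

Put $B=\lceil\log_2(2D^8+1)\rceil\le D$ and $\Gamma=D^{13}$.

**The random instance.** Independently draw a uniform sign $\sigma$, keys $k_1,\dots,k_T$, and masks $g_1,\dots,g_T$ uniform on $\{-D^5,\dots,D^5\}^D$. Set

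$$g_j^y=g_j+y\,r_{k_j}.$$

A record from $\mathcal D_y$ has $T$ levels of blocks and is generated as follows.

1. Level $T$ is one block, encrypting the bit $(1+\sigma y)/2$ under $k_T$.
2. For $j=T,\dots,1$, let $\Phi_j$ be the sum of $\Phi(z)$ over the blocks of level $j$. Define the tag $\tau_j=\langle g_j^y,\Phi_j\rangle$. If $j>1$, level $j-1$ consists of $B$ blocks, independently encrypting the binary digits of $\tau_j+D^8$ under $k_{j-1}$.
3. Let $X$ list $\tau_1$ and the vector $\Phi(z)$ of every block. The record is $x=X/\Gamma$, padded with zeros.

For arbitrary blocks, and whenever $\|g_j^y\|_\infty\le2D^5$, we have $|\tau_j|\le2BD^6\le D^8$. So the tags fit in $B$ digits. Also, $X$ has at most $D^4$ integer coordinates and $\|X\|\le\Gamma$. By (4), $x\in\mathcal X_p$. These bounds hold in all the modified experiments below.

**Step 1: every such instance is separable.** We define linear forms $\Lambda_1,\dots,\Lambda_{T+1}$ of $X$. Put $\widehat\tau_1=\tau_1$. For $j>1$, put

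$$\widehat\tau_j=-D^8+\sum_{i=0}^{B-1}2^i\langle c_{k_{j-1}},\Phi(z_{j-1,i})\rangle,$$

where $z_{j-1,i}$ is the block encrypting digit $i$. Constants count as linear because $\Phi$ has a constant coordinate. With $z_T$ denoting the block of level $T$, let

$$\Lambda_j=\widehat\tau_j-\langle g_j,\Phi_j\rangle\quad(j\le T),\qquad\Lambda_{T+1}=\sigma\big(2\langle c_{k_T},\Phi(z_T)\rangle-1\big).$$

Call level $j$ good if all its blocks lie in $G_{k_j}$. Let $j^*$ be the smallest level that is not good, or $T+1$ if there is none. For $j\le\min(j^*,T)$, Lemma 2 gives $\widehat\tau_j=\tau_j$, and hence $\Lambda_j=y\langle r_{k_j},\Phi_j\rangle$. If $j^*=T+1$, then $\Lambda_{T+1}=y$. In all cases,

$$\Lambda_j=0\quad(j<j^*),\qquad y\Lambda_{j^*}\ge1.$$

Each form has coefficients of magnitude at most $D^{11}$. It therefore has norm at most $\Gamma$, and its value on $X$ has magnitude at most $\Gamma^2$.

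Let $W$ be the coefficient vector of $\sum_j(3\Gamma^2)^{-j}\Lambda_j$. Then $\|W\|\le1$, and

$$y\langle W,x\rangle\ge\frac{(3\Gamma^2)^{-j^*}}{\Gamma}\Big(1-\frac{\Gamma^2}{3\Gamma^2-1}\Big)\ge\frac{(3\Gamma^2)^{-(T+1)}}{2\Gamma}\ge D^{-27(T+2)}\ge\frac1p.$$

Normalizing $W$ can only increase this margin.

**Step 2: removing $\sigma$ from the training data.** A *type-$j$ record* is generated as above, except that all blocks of levels $j,\dots,T$ are uniform. Type $T+1$ is a real record. For $j\le T$, the law of a type-$j$ record depends only on $y$ and $(k_i,g_i)_{i\le j}$.

Consider the experiment that draws the instance, runs the protocol, and checks whether it errs on a fresh real record. We modify the training data in the following order. For $t=1,\dots,T$, for each of the two clients of round $t$, and for $j=T,T-1,\dots,t$, change all of that client's records from type $j+1$ to type $j$. There are $T(T+1)\le2T^2$ changes.

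*Claim: each change moves the error probability by at most $2/D^2$.*

Fix a change, with round $t$, client $y$ and level $j\ge t$. First we separate the mask from the key. Shifting $g_j$ by $yr_{k_j}$ changes its law by at most

$$\frac{\|r_{k_j}\|_1}{2D^5+1}\le\frac1{2D^2}$$

in total variation. We may therefore draw $g_j^y$ uniformly from the box, independently of $k_j$, and define $g_j^{-y}=g_j^y-2yr_{k_j}$. Doing this on both sides of the change costs at most $1/D^2$.

Each earlier round $t'<t$ already uses records of type $t'<j$. The state $S$ at the start of round $t$ is thus independent of $(k_j,g_j^y)$. Condition on:

- $S$, $\sigma$ and $g_j^y$;
- all $(k_i,g_i)$ with $i\ne j$;
- the uniform blocks above level $j$ in this client's records.

The key $k_j$ remains uniform. The plaintexts of this client's level-$j$ blocks are now fixed, and there are $N\le nB$ of them.

Let $\mathcal M$ take these $N$ blocks as input. It completes the $n$ records, runs the setup and the client's algorithm, and outputs $(\omega_0,\omega_{-y},v_y)$. It uses $g_j^y$ and the parameters of lower levels, but not $k_j$. Records are completed independently, so changing one block affects only one record. Hence $\mathcal M$ is efficient and $(\varepsilon,\delta)$-private.

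Let $\mathcal T$ take this view and $k_j$. It computes $g_j^{-y}$, after which it knows every parameter of the instance. It simulates the other client of round $t$ with the record type currently prescribed. It then simulates all later rounds and the test record, and reports whether the prediction is wrong. This needs no further access to the present client's data, because later clients hold fresh samples.

The two sides of the change are exactly the two experiments of Lemma 1. They differ by at most $nBq\delta+\mathrm{negl}(p)$, which is at most $1/D^2$ by (4). This proves the claim.

**Step 3: the final experiment.** Now no training record depends on $\sigma$. Condition on all keys, all masks and the final server state. Then $\sigma$ and the test label $y$ are independent and uniform.

For either value of $y$, the level-$T$ test block has law $(P_{k_T,0}+P_{k_T,1})/2$. If level $j$ is good, then $\tau_j=\langle g_j,\Phi_j\rangle$ does not depend on $y$, and so neither does the conditional law of level $j-1$. It follows that every record whose levels are all good has the same probability under both labels.

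Any prediction rule errs with probability $1/2$ on such records. By Lemma 2, they have total probability at least $\mu^{1+(T-1)B}$. Together with Step 2, this shows that the real protocol satisfies

$$\mathbb E_{\text{instance}}[\text{error}]\ge\frac12\,\mu^{1+(T-1)B}-\frac{4T^2}{D^2}.\tag{5}$$

In part (a), the right side is $1/(2mq)-4/D^2\ge1/D\ge p^{-c}$. In part (b), $TB\le\mathrm{poly}(\lambda)$ and $\mu=1-\lambda^{-\omega(1)}$, so it is $1/2-o(1)$. Some instance has at least the average error. ∎

### B.4 Proof of Corollary 1

Draw $K$ independent instances as in B.3, place them in disjoint coordinates, and give each to one pair of clients. Concatenating their separators and normalizing gives margin $1/(p\sqrt K)$.

Fix a pair and condition on the other instances. Form a two-client protocol whose setup runs the original setup, samples the data of all other clients, and appends their messages to $\omega_0$. This protocol is efficient. It is private in the sense of Definition 3, because the view there is contained in the view of the server and the partner client. Thus (5) holds for this pair. Averaging over pairs completes the proof. ∎

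### B.5 Proof of Theorem 2

We first show that every non-affine link function can detect the encrypted bit.

**Lemma 3.** *Let $F:\mathbb R\to\mathbb R$ be Lipschitz and not affine. There is a constant $C$ such that the following holds for all large $m$. If random variables $Z_0,Z_1\in[0,m]$ satisfy $\mathbb E\cos2\pi Z_0-\mathbb E\cos2\pi Z_1\ge1$, then for some $|\kappa|\le C$ and $|u|\le Cm$,*

$$|\mathbb EF(\kappa Z_0+u)-\mathbb EF(\kappa Z_1+u)|\ge1/(Cm).$$

**Proof.** A tempered distribution whose Fourier transform is supported at $0$ is a polynomial, and a Lipschitz polynomial is affine. Hence there is $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ with

$$c_0:=\int F(v)\widehat\varphi(v)\,dv\ne0,\qquad\widehat\varphi(v)=\int\varphi(\theta)e^{-i\theta v}d\theta.$$

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Take $V=\Theta(m)$ so that $|2\pi z/\theta|\le V/2$ for $z\in[0,m]$ and $\theta\in\operatorname{supp}\varphi$. Define

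$$I(z)=\iint F(2\pi z/\theta+u)\,\varphi(\theta)e^{-i\theta u}\eta(u/V)\,du\,d\theta.$$

Substituting $v=2\pi z/\theta+u$ gives

$$I(z)=e^{2\pi iz}\int F(v)\Big[\int\varphi(\theta)\,\eta\Big(\frac{v-2\pi z/\theta}V\Big)e^{-i\theta v}d\theta\Big]dv.$$

For $|v|\le V/2$, the bracket equals $\widehat\varphi(v)$. For $|v|>V/2$, three integrations by parts show that both the bracket and $\widehat\varphi(v)$ are $O(|v|^{-3})$. This bound is uniform because $z/V$ is bounded. Since $F$ grows at most linearly,

$$I(z)=c_0e^{2\pi iz}+O(1/m).$$

Thus $|\mathbb EI(Z_0)-\mathbb EI(Z_1)|\ge|c_0|/2$ for large $m$. The weights in the definition of $I$ have total absolute mass at most $4V\|\varphi\|_1=O(m)$. So some pair $(\kappa,u)=(2\pi/\theta,u)$ in their support has the required gap. ∎

**Quadratic $A$.** Up to a constant, a client's loss is determined by $\mathbb E[xx^\top]$ and $\mathbb E[(y-A'(0))x]$. Each client releases the empirical versions with the Laplace mechanism, using noise of scale $\mathrm{poly}(p)/n$. The server averages them and projects the matrix onto the positive semidefinite cone. For a large enough $n=\mathrm{poly}(p)$, with probability at least $0.9$ the resulting convex quadratic is within $1/(4p)$ of $L$ on $\{\|W\|\le p\}$. Minimizing it to accuracy $1/(2p)$ trains $\ell$.

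**Non-quadratic $A$.** Suppose a protocol trains $\ell$. Let $\lambda=\lfloor p^{c'}\rfloor$ for a small constant $c'>0$. We use only the first $d=1+mq$ coordinates and discard the others from the output. Implicit constants depend only on $A,y_0,y_1$.

By (3), Lemma 3 applies to $F=A'$ and the laws of $N_k(z)/q$ under $P_{k,0}$ and $P_{k,1}$. Take the resulting $\kappa$ and $u$. Let $x(z)=(1,e(z))/m$. There is a vector $W^\circ$ with $\|W^\circ\|_\infty=O(m^2)$ and

$$\langle W^\circ,x(z)\rangle=\kappa N_k(z)/q+u.$$

Put $R_b(W)=\mathbb E_{z\sim P_{k,b}}\ell(\langle W,x(z)\rangle,y_0)$. Then

$$\|\nabla R_b(W^\circ)\|=O(m),\qquad\|\nabla R_0(W^\circ)-\nabla R_1(W^\circ)\|=\Omega(m^{-2}),\tag{6}$$

where the second bound comes from the first coordinate.

*The instance.* Let $\nu=A''(0)/(2dm^6)$ and $\rho=\nu/m^4$.

- The first client holds $(x(z),y_0)$ with $z\sim P_{k,b}$ with probability $\rho$, and $(0,y_0)$ otherwise.
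- The second client picks $j\in[d]$ uniformly. Its input is the $j$-th basis vector divided by $m^3$. Its label lies in $\{y_0,y_1\}$ and has mean $A'(W_j^\circ/m^3)$.

The second distribution exists for large $m$ because $W_j^\circ/m^3\to0$. It can be sampled efficiently given $k$. Indeed, $\kappa$ and $u$ can be chosen to depend only on the number of nonzero entries of $k$, so only polynomially many probabilities need to be hardwired.

*The minimizers are far apart.* The second client's loss $H$ satisfies $\nabla H(W^\circ)=0$, and $\nabla^2H\succeq\nu I$ on the unit ball around $W^\circ$. Up to a constant, the global loss is $L_b=(\rho R_b+H)/2$. It is convex, has an $O(1)$-Lipschitz gradient, and is $\nu/2$-strongly convex on that ball.

By (6), its minimizer $W_b$ lies within $O(\rho m/\nu)=O(m^{-3})$ of $W^\circ$. Since $\nabla R_b$ is $O(1)$-Lipschitz, the gradient gap in (6) persists at $W_0$. Thus

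$$\|\nabla L_1(W_0)\|=\tfrac\rho2\|\nabla R_1(W_0)-\nabla R_0(W_0)\|=\Omega(\rho m^{-2}).$$

Consequently $\|W_0-W_1\|\ge\zeta:=\rho/m^3$ for large $m$.

*The test.* Choose $c'$ small enough that all inputs lie in $\mathcal X_p$, $\|W_b\|\le p$, $1/p<\nu\zeta^2/100$ and $q=o(p^c)$. By convexity and local strong convexity, every successful output is then within $\zeta/5$ of $W_b$.

Let $\mathcal M$ turn $n$ blocks into the first client's records and output the corresponding view. It is efficient, private and independent of $k$.

Given this view and $k$, the test simulates the second client and obtains an output $\widehat W$. It also runs an independent execution with $b=0$ and obtains $\widehat W'$. It accepts if $\|\widehat W-\widehat W'\|\le\zeta/2$.

The test accepts with probability at least $0.8$ when $b=0$, and at most $0.2$ when $b=1$. Two applications of Lemma 1 bound this difference by $2nq\delta+\mathrm{negl}(p)=o(1)$, which is a contradiction. ∎
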